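# Output-Polynomial Time Algorithms with Optimal Exponent for the Supported Vectors and Flows of Multi-Objective Integer Network Flow Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the integer minimum cost flow problem with a fixed number $d$ of objectives and with costs and capacities encoded in binary. Let $N\le K\le S$ be the numbers of extreme supported vectors, supported nondominated vectors and supported efficient flows. Up to factors polynomial in the input, Könen and Stiglmayr list the supported flows in time $N^{3\lfloor d/2\rfloor}S$, and they ask whether the supported vectors can be listed in output-polynomial time. We list the flows deterministically in time $N^{\lfloor d/2\rfloor-1}S$, and the vectors by a randomized algorithm in time $N^{\lfloor d/2\rfloor-1}K$. For $d\le3$ both algorithms have polynomial delay. For $d\ge 4$, the Strong Exponential Time Hypothesis implies that the total exponent $\lfloor d/2\rfloor$ is optimal and that polynomial delay is impossible. A deterministic output-polynomial algorithm for the vectors exists if and only if bipartite exact matching is in $\mathbf P$.

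## 1 Introduction

Minimum cost flows are a basic model of combinatorial optimization and include shortest path, assignment and transportation problems [1]. With several objectives, one obtains the *multi-objective integer minimum cost flow* (MOIMCF) problem. Its *supported efficient flows* are those that minimize a weighted sum of the objectives with strictly positive weights. Their images are the *supported nondominated vectors*. Both sets can be exponentially large, so running times are measured in the input length $L$ and the output size. Throughout, $r=\lfloor d/2\rfloor$.

Bökler and Mutzel [4] find the $N$ extreme supported vectors in time $O(N^r(\operatorname{poly}(L)+N\log N))$. Eusébio and Figueira [11] generate supported flows from zero-cost cycles. Könen and Stiglmayr [20] gave the first output-polynomial algorithm for all $S$ supported flows. On a network with $n$ nodes and $m$ arcs, it takes time
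$$O\Bigl(N^{r}\bigl(\operatorname{poly}(n,m)+N\log N+N^{r}S(m+n+N^{r}d)\bigr)\Bigr).\tag{1}$$

Exponentially many flows can share an image, so (1) gives no output-polynomial bound for the $K$ supported vectors. That problem is left open in [20]. The sequel [21] gives a hardness result for generating these vectors in order. Indeed, stepping from a given vector to its successor in polynomial time would solve the subset sum problem. This does not exclude a total running time polynomial in $K$.

This paper improves (1), answers the open question with a randomized algorithm, and proves a matching lower bound under the Strong Exponential Time Hypothesis (SETH).

**Table 1.** Running times for fixed $d$, up to factors $\operatorname{poly}(L)$.

| | Previously [20] | This paper | Excluded under SETH for $d\ge4$ |
|---|---|---|---|
| supported flows | $N^{3r}S$ | $N^{r-1}S$, deterministic (Theorem 4.2) | $S^{r-\varepsilon}$ (Theorem 3.4) |
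| supported vectors | open | $N^{r-1}K$, randomized (Theorem 5.4) | $K^{r-\varepsilon}$ (Theorem 3.4) |

The lower bound also holds for the extreme vectors. Under SETH it therefore gives a negative answer to the question of Bökler, Ehrgott, Morris and Mutzel [3] on polynomial delay for linear programs with a fixed number of objectives.

The algorithm for the vectors interpolates a determinant, in the tradition of algebraic matching algorithms [24]. The usual matrices grow with the numerical value of the capacities; see, e.g., [12]. Our main tool, Lemma 5.1, is a determinant whose exponents are exactly the values of the integer flows and which can be evaluated in time polynomial in the *logarithm* of the capacities.

Section 2 fixes the notation. Section 3 proves the lower bound. Sections 4 and 5 present the algorithms for flows and vectors, and Section 6 concludes.

## 2 Integer Flows and the Upper Image

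An instance consists of a loopless digraph $D=(V,A)$ with $m$ arcs, integer bounds $0\le l\le u$, integer node balances, and an integer cost matrix $C$ with rows $c^1,\dots,c^d$. Let $\mathcal X\ne\emptyset$ be the set of feasible integer flows. Unless stated otherwise, $d\ge2$ is fixed and constants may depend on it.

The *upper image* is $\mathcal P=\operatorname{conv}(C\mathcal X)+\mathbb R^d_{\ge0}$. Its vertices are the *extreme supported vectors*. A nonempty face of $\mathcal P$ is exposed by a strictly positive weight vector if and only if it is bounded. Hence the supported flows form the union of the sets
$$\mathcal X_F=\{f\in\mathcal X: Cf\in F\}$$
over the bounded faces $F$.

A *box* is a set $Q=[l',u']\subseteq[l,u]$ with integer bounds. We write $\mathcal Y(Q)=C(\mathcal X\cap Q)$. Flow polytopes are integral [1]. Thus linear programming decides whether $\mathcal X\cap Q$ is empty, and otherwise finds a flow in it and the smallest box containing it. To *bisect* a box, we split its first nontrivial integer interval into two disjoint, nearly equal halves. After at most $L$ successive bisections, a box is a single point.

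For a bounded face $F$, the fractional flows $f$ with $Cf\in\operatorname{aff}F$ form a face of the flow polytope. Such a face arises by fixing some arcs at their bounds. So, given $\operatorname{aff}F$, linear programming yields a box $Q_F$ with $\mathcal X_F=\mathcal X\cap Q_F$.

As in [5], it is convenient to view $\mathcal P$ projectively. Let
$$\Gamma=\operatorname{cone}\bigl(\{(1,Cf):f\in\mathcal X\}\cup\{(0,e_1),\dots,(0,e_d)\}\bigr).$$
A cross-section of $\Gamma$ is a $d$-polytope $\Pi$ with $N+d$ vertices. The bounded faces of $\mathcal P$ correspond to the faces of $\Pi$ that avoid the $d$ *vertices at infinity* $(0,e_i)$. Homogenizing the flow constraints expresses $\Gamma$ as a projection of an explicit polyhedron. Linear programs over $\Gamma$ are therefore solvable in polynomial time.

A *flag* of a polytope is a chain $F_0\subset F_1\subset\cdots$ with one proper face of each dimension. We need two standard counts.

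**Lemma 2.1.**

(a) A polytope of dimension at most $d$ with $v$ vertices has $O(v^r)$ chains of faces.

(b) Each point of $\mathcal P$ lies on $O(N^{\lfloor(d-1)/2\rfloor})$ bounded faces. A point that is not a vertex lies on $O(N^{r-1})$ bounded faces.

**Proof.** By the upper bound theorem [22], a $j$-polytope with $v$ vertices has $O(v^{\lfloor j/2\rfloor})$ faces.

(a) Pulling the vertices triangulates the boundary into the boundary complex of a simplicial polytope with $v$ vertices. This polytope has $O(v^r)$ flags. Each original flag is determined by a flag of simplices $\sigma_i\subseteq F_i$ with $\dim\sigma_i=i$. Every chain of proper faces is part of a flag.

(b) Let $G$ be the smallest face containing the point. The faces of $\Pi$ containing $G$ correspond to the faces of the quotient polytope $\Pi/G$. It has dimension $d-1-\dim G$ and at most $N+d$ vertices. ∎

## 3 Output-Sensitivity Analysis for the Supported Solutions

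### 3.1 Complexity Notions

An enumeration algorithm is *output-polynomial* if its total time is polynomial in the input and output sizes. It has *polynomial delay* if it spends $\operatorname{poly}(L)$ time before the first output, between outputs, and after the last one. Suppose an algorithm produces its $k$-th output by time $k\,p(L)$, for a known polynomial $p$, with termination counted as a last output. Releasing the outputs from a queue at intervals of $p(L)$ then gives polynomial delay.

We use SETH [17] in its randomized form: for every $\delta>0$ there is a clause width for which satisfiability on $\nu$ variables has no bounded-error algorithm with running time $O(2^{(1-\delta)\nu})$.

### 3.2 A Small Network with Many Paths on a Parabola

The following network is a variant of the constructions for parametric shortest paths by Carstensen [7], Mulmuley and Shah [23], and Gajjar and Radhakrishnan [13]. The use of a mirrored copy comes from that line of work.

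Fix $\kappa\ge1$, let $B\ge2$, and put $R=\kappa(B-1)$. In this section, constants may depend on $\kappa$.

A *word of level* $0$ is a single integer in $[0,R]$. A *word $w$ of level $j\le\kappa$* consists of a word $w'$ of level $j-1$, followed by the reversal of a word $w''$ of level $j-1$, such that
$$h:=\operatorname{last}(w'')-\operatorname{last}(w')\in\{0,\dots,B-1\}.$$
The *digits* of $w$ are the digits of $w'$ followed by $h$.

Every word of level $0$ is *regular*. A word of higher level is regular if $w',w''$ are regular and $w''=w'+h\mathbf 1$. Translation within $[0,R]$ preserves regularity. By induction, every sequence of $j$ digits belongs to a regular word with first entry $0$ and entries at most $j(B-1)$.

Put $\alpha_0=\beta_0=q_0=0$, and define
$$\begin{aligned}
\alpha_j(w)&=M_j\bigl(\alpha_{j-1}(w')+\alpha_{j-1}(w'')\bigr)+h,\\
\beta_j(w)&=2M_j^2\bigl(\beta_{j-1}(w')+\beta_{j-1}(w'')\bigr)+2M_j\bigl(q_{j-1}(w'')-q_{j-1}(w')\bigr)+h^2 .
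\end{aligned}$$
Here $\alpha_j$ is a linear form in the entries whose coefficients sum to zero, and $q_j$ is the same form applied to the squared entries. We write $A_j$ for the sum of the absolute values of these coefficients and set $M_j=8R^2A_{j-1}+B$. All these numbers have $O(\log B)$ bits.

**Lemma 3.1.** Every word of level $j$ satisfies $\beta_j(w)\ge\alpha_j(w)^2$, with equality if and only if $w$ is regular. Two regular words with the same value of $\alpha_j$ are translates of each other.

**Proof.** We use induction; level $0$ is trivial. Write $M=M_j$, and let primes denote values at $w'$ and $w''$. Expanding gives
$$\beta_j-\alpha_j^2=M^2\bigl[2(\beta'-\alpha'^2)+2(\beta''-\alpha''^2)+(\alpha'-\alpha'')^2\bigr]+2M\bigl[q''-q'-h(\alpha'+\alpha'')\bigr].$$
By induction, the first bracket is a nonnegative integer that vanishes exactly when $w$ is regular. In that case $\alpha''=\alpha'$ and $q''-q'=2h\alpha'$, so the second bracket vanishes too. Otherwise the whole expression is positive, since the second bracket has absolute value at most $4R^2A_{j-1}<M/2$.

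For regular $w$ we have $\alpha_j=2M\alpha'+h$ with $0\le h<M$. Thus $\alpha_j$ determines $h$ and $\alpha'$, and the second claim follows by induction. ∎

Each condition in the definition of a word concerns two consecutive entries. Hence the words of level $\kappa$ with first entry $0$ are the source–sink paths of a layered network $G$. It has $2^\kappa$ inner layers of at most $R+1$ nodes each, and $m_G=O(B^2)$ arcs. Each digit can be read off the arc used between two particular layers. The functions $\alpha=\alpha_\kappa$ and $\beta=\beta_\kappa$ are sums of terms in one entry or two consecutive entries, so they are given by arc costs.

Next we break ties in two opposite ways. Number the arcs $1,\dots,m_G$. Put $\hat\alpha=A_\kappa R$, $\Theta=2\hat\alpha+2$ and $E=\Theta^{m_G+1}$, and define
$$\rho(P)=\sum_{e\in P}\Theta^e,\qquad \beta^\pm(P)=E\beta(P)\pm\rho(P).$$
Then $|\alpha|\le\hat\alpha$, $0<\rho<E$, and $\rho$ is injective on paths.

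**Lemma 3.2.** There are $O(B^{\kappa+1})$ pairs $(P^+,P^-)$ such that, for some common $\theta\in\mathbb R$, the path $P^+$ minimizes $\beta^++\theta\alpha$ and the path $P^-$ minimizes $\beta^-+\theta\alpha$.

**Proof.** Fix a sign and $\theta$. We first show that there are at most two minimizers. Minimizers with equal $\alpha$ have equal $\beta^\pm$, hence equal $\rho$, so they coincide. Suppose that $P_1,P_2,P_3$ are minimizers with $\alpha$-values $a_1<a_2<a_3$. Then
$$(a_3-a_2)\beta^\pm(P_1)-(a_3-a_1)\beta^\pm(P_2)+(a_2-a_1)\beta^\pm(P_3)=0 .$$
Let $g$ be the same linear combination of their incidence vectors. Then $\sum_e g_e\Theta^e\equiv0\pmod E$ and $|g_e|<\Theta$. Considering the smallest $e$ with $g_e\ne0$ shows that $g=0$. But a $0/1$ vector is not a proper convex combination of two others.

Now we use Gusfield's halving argument [15]. Let $p_j$ be the largest number of linear pieces of the distance, as a function of $\theta$, between two nodes at most $2^j$ arcs apart. Splitting at a middle layer gives $p_j\le2(R+1)p_{j-1}$, and $p_0=1$. So for each sign, the source–sink distance has at most $(2R+2)^{\kappa+1}$ pieces.

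The breakpoints for both signs divide $\mathbb R$ into $O(B^{\kappa+1})$ points and open intervals. On each of these the sets of minimizers are constant, so each contributes at most four pairs. ∎

### 3.3 The Lower Bound

**Lemma 3.3.** Let $d\ge4$, let $B$ be a power of two, and let $\Psi$ be a CNF formula on at most $r\kappa\log_2B$ variables. In time $O((rB|\Psi|)^{c_0})$, where $c_0$ is an absolute constant, one can construct a $d$-objective shortest path instance on an acyclic network with nonnegative integer costs. Its paths are of two kinds, *base paths* and *test paths*, which can be told apart by their cost vectors. Moreover:

(a) If $\Psi$ is unsatisfiable, there are $O(rB^{\kappa+1})$ supported paths, and all are base paths.

(b) If $\Psi$ is satisfiable, some extreme supported vector is the image of a test path.

The implied constants depend only on $\kappa$.

**Proof.** *Construction.* Let $\Psi$ have $\gamma\ge1$ clauses. Split the variables into $r$ groups of $\kappa\log_2B$, adding dummies if needed. The binary expansions of the digits of a path of $G$ encode an assignment to one group. For a literal $\ell$, let $G[\ell]$ be $G$ without the arcs whose digit falsifies $\ell$.

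We first use auxiliary costs $(p,z,\eta)\in\mathbb Q^r\times\mathbb Q^r\times\mathbb Q$. The network consists of $r$ base branches and one test branch, all in parallel.

Base branch $i$ consists of two copies of $G$ in series. Its path $(P^+,P^-)$ has cost
$$v_i(P^+,P^-)=\Bigl(e_i,\ \tfrac12\bigl(\alpha(P^+)+\alpha(P^-)\bigr)e_i,\ \tfrac12\bigl(\beta^+(P^+)+\beta^-(P^-)\bigr)\Bigr).$$

The test branch is a series of $\gamma$ blocks, one per clause. A block has one parallel route for each literal $\ell$ of its clause. This route passes through $r$ copies of $G$, one per group, where the copy for the group of $\ell$ is replaced by $G[\ell]$. A test path thus selects a path $P_{ji}$ of $G$ for each clause $j$ and each group $i$. Its cost is
$$\frac1{r\gamma}\sum_{j,i}v_i(P_{ji},P_{ji})-\Bigl(0,0,\frac1{2r\gamma}\Bigr).\tag{2}$$
All these costs are sums of arc costs, with the constant terms placed on an entry arc of the branch.

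Every path has $\sum_ip_i=1$. Let $x=(p_1,\dots,p_{r-1},z_1,\dots,z_r)$, with a zero appended if $d$ is odd, so that $x\in\mathbb Q^{d-1}$. With $\Omega=2dE(\hat\alpha^2+2\hat\alpha)$, the objectives are
$$c^j=\eta+\Omega x_j\quad(j<d),\qquad c^d=\eta-\Omega\sum_{j<d}x_j .$$
For weights $\lambda$ with sum $1$, we have $\lambda^\top c=\eta+\Omega\sum_j(\lambda_j-\lambda_d)x_j$. So every such weighted sum has the form $\eta+\sigma^\top x$. Conversely, every $\sigma$ with $\|\sigma\|_\infty\le\Omega/(2d)$ arises from strictly positive weights.

The vector $c$ determines $p$. This is a unit vector for base paths and equals $\frac1r\mathbf 1$ for test paths, which distinguishes the two kinds.

Finally, scale all costs by $2r\gamma$. Then add to each arc a large multiple of the difference between the topological numbers of its head and tail. This makes the costs nonnegative integers and translates all outcomes equally. We argue with the costs before this last step.

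(a) If a test path had $P_{1i}=\dots=P_{\gamma i}$ for every $i$, it would encode a satisfying assignment. So it uses two different paths $P,P'$ for some group $i$, say with $\rho(P)<\rho(P')$. We have
$$v_i(P,P)+v_i(P',P')=2v_i(P,P')+\bigl(0,0,\rho(P')-\rho(P)\bigr).$$
Hence (2) is a convex combination of base path costs plus $(0,0,\delta)$, where $\delta\ge1/(2r\gamma)$. For every functional $\eta+\sigma^\top x$, some base path is therefore strictly better.

A supported path $(P^+,P^-)$ in base branch $i$ minimizes $\beta^++\theta\alpha$ and $\beta^-+\theta\alpha$ in its two halves, where $\theta$ is the coefficient of $z_i$. Lemma 3.2 gives the count.

(b) Let $P_1,\dots,P_r$ be regular words encoding a satisfying assignment, and put $a_i=\alpha(P_i)$. Consider
$$\psi=\eta+E\sum_i\bigl(a_i^2p_i-2a_iz_i\bigr).$$
After eliminating $p_r$, this is a constant plus $\eta+\sigma^\top x$ with $\|\sigma\|_\infty\le\Omega/(2d)$. So it corresponds to strictly positive weights.

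Put $\epsilon_i(P)=\beta(P)-\alpha(P)^2+(\alpha(P)-a_i)^2$. By Lemma 3.1, this is a nonnegative integer that vanishes only for $P=P_i$. Since $0<\rho<E$,
$$2\psi\bigl(v_i(P^+,P^-)\bigr)=E\epsilon_i(P^+)+E\epsilon_i(P^-)+\rho(P^+)-\rho(P^-)\ge0 .$$
On the other hand, there is a test path with $P_{ji}=P_i$ for all $j,i$, and it has $\psi=-1/(2r\gamma)$. So every vertex of the face of $\mathcal P$ exposed by $\psi$ is the image of a test path. ∎

Paths in an acyclic network are its integer flows of value one, so these are MOIMCF instances.

**Theorem 3.4.** Assume SETH, and fix $d\ge4$ and $\varepsilon>0$. No bounded-error algorithm lists the supported flows, the supported vectors, or the extreme supported vectors in time $S^{r-\varepsilon}\operatorname{poly}(L)$. In particular, none of these sets can be listed with polynomial delay.

**Proof.** Suppose an algorithm runs in time $O(S^{r-\varepsilon}L^c)$, where we may take $\varepsilon\le1\le c$. Choose $\kappa$ with
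$$(\kappa+1)(r-\varepsilon)+c_0c\le\kappa(r-\varepsilon/2).$$
Given a formula of any fixed clause width on $\nu$ variables, apply Lemma 3.3 with $B=2^{\lceil\nu/(r\kappa)\rceil}$. Run the algorithm for the time that suffices in case (a). Answer "unsatisfiable" exactly if it stops and has listed only base paths or their images.

By Lemma 3.3, this decides satisfiability with bounded error. The time is
$$B^{\kappa(r-\varepsilon/2)}\operatorname{poly}(\nu)=2^{(1-\varepsilon/(2r))\nu}\operatorname{poly}(\nu),$$
which contradicts SETH. Polynomial delay would give total time $S\operatorname{poly}(L)$, and $r\ge2$. ∎

**Corollary 3.5.** If $d$ is part of the input, none of the three sets has a deterministic output-polynomial algorithm unless $\mathbf P=\mathbf{NP}$.

**Proof.** Use the same argument with $\kappa=1$, $B=2$ and $d=2\nu$. ∎

## 4 Finding the Supported Efficient Flows

As in [20], there are two phases. The first finds the bounded faces of $\mathcal P$, and the second finds the flows on them.

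### 4.1 The Nondominated Faces

We use the gift wrapping method of Chand and Kapur [8], with each wrapping step done by linear programming.

**Lemma 4.1.** All bounded faces $F$ of $\mathcal P$, with their boxes $Q_F$, can be reported in time $N^r\operatorname{poly}(L)$. At any moment at which $v$ vertices have been reported, the time spent is at most $(v+1)^r\operatorname{poly}(L)$.

**Proof.** Represent a face $F_j$ of $\Pi$ by the reduced echelon basis of its linear span $U_j\subseteq\mathbb R^{d+1}$. This basis has polynomial size, because $U_j$ is spanned by generators of $\Gamma$. Put $F_{-1}=\emptyset$ and $F_d=\Pi$.

The *$i$-flip* of a flag replaces $F_i$ by the unique other face strictly between $F_{i-1}$ and $F_{i+1}$. To compute it, choose two linear forms:

- $g$ vanishes on $U_i$ but not on $U_{i+1}$, and is nonnegative on $\Gamma\cap U_{i+1}$;
- $h$ vanishes on $U_{i-1}$ but not on $U_i$, and is nonnegative on $\Gamma\cap U_i$.

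Linear algebra gives such forms up to sign, and linear programming gives the signs. The map $(g,h)$ has kernel $U_{i-1}$ on $U_{i+1}$, and it sends $\Gamma\cap U_{i+1}$ onto a pointed planar cone. One extreme ray of this cone is spanned by $(0,1)$. A minimizer $z^*$ of $h$ on $\Gamma\cap U_{i+1}\cap\{g=1\}$ is sent to the other. So the new face has span $U_{i-1}+\mathbb Rz^*$.

Given a flag, the procedure $\mathrm{Visit}(j)$ visits each flag that shares its faces $F_j,\dots,F_d$ exactly once.

- For $j=0$, it visits the given flag.
- For $j\ge1$, it keeps a list of known facets of $F_j$, each with a flag, starting with the given one. It calls $\mathrm{Visit}(j-1)$ once for each list entry. For every flag visited, it computes the $(j-1)$-flip and appends the result if its facet is new.

All facets of $F_j$ are reached, since the adjacency graph of the facets of a polytope is connected. On finishing, the procedure reports $F_j$ if it contains no vertex at infinity and has not been reported before. We call $\mathrm{Visit}(d)$ on a flag of the simplex at infinity, which is a facet of $\Pi$.

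Each visited flag costs polynomial time. At a given moment, let $\Pi'$ be the convex hull of the $v$ reported vertices and the $d$ vertices at infinity. Apart from the current flag, each visited flag belongs to a completed subcall $\mathrm{Visit}(j-1)$ of one of at most $d$ active calls.

Within that active call, the flag is determined by $F_0\subset\dots\subset F_{j-1}$. All vertices of $F_{j-1}$ have been visited, so this is a chain of faces of $\Pi'$. By Lemma 2.1(a), there are $O((v+d)^r)$ such chains. ∎

### 4.2 The Flows on the Faces

Treating the faces one at a time finds a flow once for every face that contains its image. Instead, we branch on all faces together and merge faces that coincide on the current box. Capelli and Strozecki [6] use such merging for the terms of a DNF formula.

**Algorithm 1 (SupportedFlows).**

1. Run Lemma 4.1. Whenever a vertex is reported, output one flow that maps to it.
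2. Call $\mathrm{Branch}([l,u],\{Q_F:F\text{ bounded}\})$.

The procedure $\mathrm{Branch}(Q,\mathcal B)$ works as follows.

- Replace each $Q'\in\mathcal B$ by the smallest box containing $\mathcal X\cap Q\cap Q'$. Discard empty sets and duplicates. Return if nothing remains.
- If $Q$ is a single point, output it unless it was output in Step 1.
- Otherwise bisect $Q$, and call Branch on both halves with the reduced family.

**Theorem 4.2.** Algorithm 1 lists each supported efficient flow exactly once, in total time $N^{r-1}S\operatorname{poly}(L)$. Its $k$-th output appears by time $\min(k,N)^{r-1}k\operatorname{poly}(L)$. For $d\le3$, this gives polynomial delay.

**Proof.** *Correctness.* At a box $Q$, the reduced family represents exactly the distinct nonempty sets $\mathcal X_F\cap Q$. It is therefore nonempty if and only if $Q$ contains a supported flow. Each point occurs only once as a leaf of the bisection tree.

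*Run-time.* Step 1 is covered by Lemma 4.1. In Step 2, let $Q$ contain $s$ supported flows, and let $P_Q$ be the convex hull of their images.

Since $P_Q\subseteq\mathcal P$, each intersection $F\cap P_Q$ is a face of $P_Q$, and it determines $\mathcal X_F\cap Q$. By Lemma 2.1(a), the reduced family has size
$$O\bigl(\min(s^r,N^r)\bigr)\le O(N^{r-1}s).$$
We charge the reductions in both halves of $Q$ to $Q$. They cost polynomial time per member of this family.

Consider a moment in Step 2 at which $k\ge N$ flows have been output. The completed boxes at any one depth are disjoint, and all their supported flows have been output. Together they cost $N^{r-1}k\operatorname{poly}(L)$. There are at most $L+1$ depths. The initial reduction and the at most $L+1$ active boxes cost $N^r\operatorname{poly}(L)$. This proves both time bounds. ∎

**Remark 4.3.** The small cost per flow in (1) can be retained. Given one optimal flow, the algorithm of [19] lists all $s$ optimal integer flows of a single-objective problem in $O(s(m+n)+mn)$ operations. Apply it with zero costs to each box $Q_F$.

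Whether $f\in\mathcal X_F$ depends only on which arcs of $f$ are at which bound. Store these patterns in a trie, together with the first face in which each occurred, and output $f$ only in that face. By Lemma 2.1(b), this takes
$$N^r\operatorname{poly}(L)+O\bigl(N^{\lfloor(d-1)/2\rfloor}S(m+n)\bigr)$$
arithmetic operations.

## 5 Finding the Supported Nondominated Vectors

We now list $\mathcal Y(Q)$ without listing $\mathcal X\cap Q$. Put $w=\sum_iM^{i-1}c^i$, where $M=1+2\sum_{i,a}|c^i_a|u_a$. The components of $Cf$ are the balanced base-$M$ digits of $w^\top f$. Given a flow $f^0\in\mathcal X\cap Q$, it therefore suffices to list
$$\mathcal Z=\{w^\top(f-f^0):f\in\mathcal X\cap Q\}.$$

This is the set of weights of the integer circulations in the *residual network* of $f^0$. For $Q=[l',u']$, this network has two arcs for each $a\in A$: a forward arc of capacity $u'_a-f^0_a$ and weight $w_a$, and a backward arc of capacity $f^0_a-l'_a$ and weight $-w_a$.

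### 5.1 A Generating Polynomial for Integer Flows

**Lemma 5.1.** There are $\operatorname{poly}(L)$ variables $\xi$, an explicit bound $\Delta\le2^{\operatorname{poly}(L)}$ with $\mathcal Z\subseteq[-\Delta,\Delta]$, and a Laurent polynomial
$$\Phi(\xi,t)=\sum_{z\in\mathcal Z}\varphi_z(\xi)\,t^z$$
with the following properties.

(a) Each $\varphi_z$ is an integer polynomial of degree at most $\Delta$ with some coefficient equal to $\pm1$.

(b) Fix a field and an element $t\ne0$. Then $\Phi$ and $\partial\Phi/\partial t$ can be evaluated with $\operatorname{poly}(L)$ field operations, at every $\xi$ outside the zero set of a nonzero polynomial of degree at most $\Delta$.

**Proof.** *Items.* Write the capacity $c$ of a residual arc as $c=(2^h-1)+c'$ with $0\le c'<2^h$. Give the arc one *item* of size $2^i$ for each $0\le i<h$. Give it one more for each power $2^i$ in the binary expansion of $c'$. The sizes sum to $c$, and every integer in $[0,c]$ is the total size of a subset of the items. An item of size $2^i$ has *level* $i$. All levels are below $L$.

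*The graph.* Take a complete binary tree with depths $0,\dots,L-1$, and place a copy of $V$ at each tree vertex. We define a multigraph $H$ on these copies.

- A copy at depth $i$ has one arc for each item of level $i$, with the ends and the weight of its residual arc.
- Each node $v$ outside the root copy is joined to the node $v$ of the parent copy by $4m$ numbered *links* in each direction. Links have weight zero.

The graph $H$ has exponential size and is never built.

A *transition* is a pair of arcs $(e,e')$ with $\operatorname{head}(e)=\operatorname{tail}(e')$. Its *type* records the depth $i$ of this common node and the names of $e$ and $e'$ as seen from its copy. The name of an item arc is its item. The name of a link consists of its node, direction and number, and of whether it joins the parent, the left child or the right child. There are polynomially many types. A type of depth $i$ has exactly $2^i$ transitions, one in each copy at that depth.

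Let $Z$ be the matrix indexed by the arcs of $H$ with ones on the diagonal, with
$$Z_{e,e'}=\xi_{\operatorname{type}(e,e')}\,t^{w(e)}$$
for each transition, and with zeros elsewhere. Put $\Phi=\det Z$.

*Every exponent lies in $\mathcal Z$.* A nonzero term of the determinant is given by a set $J$ of arcs and, at each node, a bijection from the entering to the leaving arcs of $J$. Its exponent of $t$ is $w(J)$.

Identify all copies of each node. The links become loops, and the item arcs of $J$ form a circulation of weight $w(J)$. It respects the capacities, because an item of level $i$ has only $2^i$ copies.

*Every element of $\mathcal Z$ survives cancellation.* Let $g$ be a residual circulation of weight $z$. For each residual arc, choose items whose sizes sum to its flow. Let $g^i$ count the chosen items of level $i$ on each arc, so that $g=\sum_i2^ig^i$. With $\partial$ denoting net outflow, put
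$$\delta^i=\sum_{j\ge i}2^{j-i}\,\partial g^j\in\mathbb Z^V .$$
Then $\delta^0=\delta^L=0$ and $\delta^i=\partial g^i+2\delta^{i+1}$. Moreover, $2^i\delta^i=-\sum_{j<i}2^j\partial g^j$ and $\|\partial g^j\|_\infty\le4m$. Hence $\|\delta^i\|_\infty\le4m$.

Let $J$ contain all copies of the chosen items. For each node $v$ at depth $i\ge1$, add the first $|\delta^i_v|$ links from the parent if $\delta^i_v>0$, or to the parent if $\delta^i_v<0$. The net outflow of $J$ at a node $v$ of depth $i$ is then
$$(\partial g^i)_v+2\delta^{i+1}_v-\delta^i_v=0 .$$

The set $J$ looks the same from all copies at a given depth. So we can choose the same bijections in all of them. The resulting term has exponent $z$, and of each type it uses either all transitions or none. Any term with the same monomial in $\xi$ must use exactly the same transitions, and is thus the same term. This monomial therefore has coefficient $\pm1$.

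*Evaluation.* Let $Z_i$ be the principal submatrix on the arcs inside a subtree rooted at depth $i$. It is the same for all such subtrees. Let $O_i$ consist of the item arcs of the top copy and the links to its children. This set has polynomial size. For $i<L-1$,
$$Z_i=\begin{pmatrix}Z_i[O_i]&X_1&X_2\\ X_1'&Z_{i+1}&0\\ X_2'&0&Z_{i+1}\end{pmatrix}.$$
The nonzero columns of $X_1,X_2$ and the nonzero rows of $X_1',X_2'$ belong to $O_{i+1}$.

Put $\Sigma_{L-1}=Z_{L-1}$, and define the Schur complements
$$\Sigma_i=Z_i[O_i]-X_1Z_{i+1}^{-1}X_1'-X_2Z_{i+1}^{-1}X_2' .$$
If all $Z_i$ are invertible, then
$$\det Z_i=(\det Z_{i+1})^2\det\Sigma_i,\qquad Z_i^{-1}[O_i]=\Sigma_i^{-1}.$$
Computing $\Sigma_i$ requires only the block $Z_{i+1}^{-1}[O_{i+1}]=\Sigma_{i+1}^{-1}$. So $\Phi=\det Z_0$ is obtained in $L$ steps on matrices of polynomial size. The powers of $t$ are computed by repeated squaring.

This works whenever $\prod_i\det Z_i\ne0$. For fixed $t$, the product is a polynomial in $\xi$ with constant term $1$. Running the same computation at $t+\epsilon$, with $\epsilon^2=0$, gives the derivative. Finally, $H$ has $2^L\operatorname{poly}(L)$ arcs, so a suitable $\Delta\le2^{\operatorname{poly}(L)}$ bounds all degrees and exponents. ∎

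### 5.2 The Outcome Vectors of a Box

We apply the sparse interpolation method of Ben-Or and Tiwari [2]. As in Huang [16], the exponents are read off from a derivative. Over $\mathbb F_p$, each of the following tasks takes expected time $k\operatorname{poly}(\log k,\log p)$ [14, 18]:

- finding the minimal polynomial of a linear recurrence of order at most $k$ from $2k$ terms;
- finding the roots of a polynomial of degree at most $k$;
- solving a transposed Vandermonde system of order at most $k$.

Below, *with high probability* means that the error probability is at most $2^{-q(L)}$, for any polynomial $q$ chosen in advance.

**Lemma 5.2.** Given a box $Q$ and $k\ge1$, one can decide in time $k\operatorname{poly}(L)$, with high probability, whether $|\mathcal Y(Q)|\le k$, and compute $\mathcal Y(Q)$ if so.

**Proof.** We may assume that $\mathcal X\cap Q\neq\emptyset$ and $k\le2\Delta+1$. Choose a prime $p$ with $\operatorname{poly}(L)$ bits such that $\Delta^2/p$ is exponentially small. Choose $\xi$ over $\mathbb F_p$ and $\omega,t_0\in\mathbb F_p^*$ uniformly and independently. Put $\phi(t)=\Phi(\xi,t)$.

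A nonzero polynomial of degree at most $\Delta$ vanishes at a random point with probability at most $\Delta/p$ [26]. Also, at most $(2\Delta)^2$ elements of $\mathbb F_p^*$ have order at most $2\Delta$. By Lemma 5.1, the following all hold except with probability $O(\Delta^2/p)$:

- $\varphi_z(\xi)\ne0$ for all $z\in\mathcal Z$;
- the powers $\omega^z$ with $|z|\le\Delta$ are distinct;
- the evaluations at $t_0$ and at $\omega^0,\dots,\omega^{2k-1}$ succeed.

For $0\le j<2k$, compute
$$\phi(\omega^j)=\sum_{z\in\mathcal Z}\varphi_z(\xi)(\omega^z)^j,\qquad \omega^j\phi'(\omega^j)=\sum_{z\in\mathcal Z}z\,\varphi_z(\xi)(\omega^z)^j .$$
If $|\mathcal Z|\le k$, the minimal polynomial of the first sequence has exactly the simple roots $\omega^z$ with $z\in\mathcal Z$. Two Vandermonde systems then give $\varphi_z(\xi)$ and $z\varphi_z(\xi)$. Their quotient determines $z$, because $p>2\Delta$. So we recover $\phi$.

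In general, we attempt this computation. We accept only if it yields at most $k$ terms, with exponents in $[-\Delta,\Delta]$, whose sum agrees with $\phi$ at $t_0$. If $|\mathcal Z|>k$, such a candidate differs from $\phi$, so it is accepted with probability at most $2\Delta/(p-1)$.

The searches for the prime and for the roots are cut off at twice their expected-time bounds and repeated polynomially often. This gives a worst-case time bound. ∎

**Lemma 5.3.** Given a box $Q$ and $k\ge1$, one can compute in time $k\operatorname{poly}(L)$, with high probability, the set $\mathcal Y(Q)$ if it has at most $k$ elements, and more than $k$ of its elements otherwise.

**Proof.** Apply Lemma 5.2. If there are more than $k$ vectors, bisect $Q$ and apply the lemma to both halves. If one half has more than $k$ vectors, continue with that half. Otherwise both outcome sets are known, and their union has more than $k$ elements. A single point has at most one outcome, so this stops after at most $L$ bisections. ∎

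### 5.3 The Algorithm

**Algorithm 2 (SupportedVectors).**

1. Run Lemma 4.1, and output each vertex when it is reported.
2. For each bounded face $F$, apply Lemma 5.3 to $Q_F$ with $k=1,2,4,\dots$, until it returns at most $k$ vectors. After each call, output the returned vectors that have not been output before.

**Theorem 5.4.** With probability at least $1-2^{-L}$, the following holds. Algorithm 2 lists each supported nondominated vector exactly once, and nothing else, in total time $N^{r-1}K\operatorname{poly}(L)$. Its $k$-th output appears by time $\min(k,N)^{r-1}k\operatorname{poly}(L)$, which gives polynomial delay for $d\le3$. A flow attaining any one listed vector can be found in additional time $K\operatorname{poly}(L)$.

**Proof.** *Correctness.* The supported vectors are the union of the sets $\mathcal Y(Q_F)$, and the last call for $F$ returns all of $\mathcal Y(Q_F)$. An error-free run makes at most $2^{\operatorname{poly}(L)}$ calls to Lemma 5.2. For a sufficiently large polynomial $q$, a union bound gives the stated probability.

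*Run-time.* Step 1 is covered by Lemma 4.1. We keep the outputs in a balanced search tree. Consider a moment in Step 2 at which $k\ge N$ vectors have been output, and let $k_F$ of them lie on $F$.

A call with parameter $2j$ is made only after a call has returned more than $j$ vectors. So the time spent on $F$ so far is at most $k_F\operatorname{poly}(L)$.

By Lemma 2.1(a), the vertices contribute $O(N^r)$ to $\sum_Fk_F$. By Lemma 2.1(b), each other vector contributes $O(N^{r-1})$. Hence $\sum_Fk_F=O(N^{r-1}k)$, which proves both time bounds.

*Preimages.* Given $y\in\mathcal Y(Q_F)$, bisect repeatedly, and keep a half whose outcome set contains $y$. Every sub-box of $Q_F$ has at most $K$ outcomes. So Lemma 5.2 performs each of the at most $L$ steps in time $K\operatorname{poly}(L)$. ∎

In particular, all supported vectors with one flow each are found in time $(N^{r-1}K+K^2)\operatorname{poly}(L)$. For $d\ge4$ this is at most $K^r\operatorname{poly}(L)$, which again matches Theorem 3.4.

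### 5.4 Deterministic Algorithms

*Bipartite exact matching* asks whether a bipartite graph with red and blue edges has a perfect matching with a prescribed number of red edges.

**Theorem 5.5.** Fix $d\ge2$. The supported nondominated vectors can be listed in deterministic output-polynomial time if and only if bipartite exact matching is in $\mathbf P$.

**Proof.** Model the perfect matchings as integer flows. Let the first objective count red edges and the second count blue edges, and let all others be zero. With equal weights, every perfect matching is optimal. So the at most $n+1$ supported vectors reveal all attainable red counts. This proves the "only if" part.

For the converse, we again use Lemma 4.1 and treat each box $Q_F$ separately. It suffices to solve the following task in time $\operatorname{poly}(L,k)$: given $\mathcal Z'\subseteq\mathcal Z$ with $0\in\mathcal Z'$ and $|\mathcal Z'|=k$, find an element of $\mathcal Z\setminus\mathcal Z'$ if one exists.

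*Small capacities suffice.* We use a proximity argument like the one for congruency constraints in [25]. Among the flows in the box whose value $z^*=w^\top(f-f^0)$ is outside $\mathcal Z'$, let $f$ minimize $\|f-f^0\|_1$. Decompose $f-f^0=g_1+\dots+g_s$ into sign-compatible unit cycles. Adding any subset of them to $f^0$ gives a flow in the box.

By minimality, the partial sums with $0,\dots,s-1$ cycles have weights in $\mathcal Z'$. These weights are distinct, since otherwise a block of cycles of total weight zero could be removed. Hence $s\le k$.

We may therefore truncate all residual capacities to $k$ and replace the arcs by at most $2mk$ unit arcs. Form a bipartite graph whose two sides are copies of this arc set. It has an edge $(e,e)$ of weight $0$ for every arc, and an edge $(e,e')$ of weight $w(e)$ whenever $\operatorname{head}(e)=\operatorname{tail}(e')$. Its perfect matchings have weights in $\mathcal Z$, and one of them has weight $z^*$.

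*Small weights suffice.* The nonzero integer $\prod_{z\in\mathcal Z'}(z^*-z)$ has at most $k\log_2(2\Delta)$ prime divisors. So one of the first $\lceil k\log_2(2\Delta)\rceil+1$ primes does not divide it.

For each of these primes $\pi$, reduce the edge weights to $\{0,\dots,\pi-1\}$. Replace each edge of reduced weight $j>0$ by a path with $2j-1$ edges, and color its odd-numbered edges red. Color all other edges blue. The graph stays bipartite, and the red count of a perfect matching equals its reduced weight.

For each attainable red count, find one perfect matching by edge deletion and compute its original weight. For the prime that does not divide the product, one of these weights is congruent to $z^*$ modulo $\pi$. It is therefore outside $\mathcal Z'$. All graphs involved have size $\operatorname{poly}(L,k)$. ∎

A recent preprint of Du [9] states that bipartite exact matching is in $\mathbf P$. Together with Theorem 5.5, that statement yields a deterministic output-polynomial algorithm. None of our theorems relies on it. For earlier deterministic results on exact-weight matchings, see [10].

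## 6 Conclusion

For a fixed number of objectives, the supported efficient flows can be listed in time $N^{\lfloor d/2\rfloor-1}S\operatorname{poly}(L)$. With randomization, the supported nondominated vectors can be listed in time $N^{\lfloor d/2\rfloor-1}K\operatorname{poly}(L)$. Under SETH, the total exponent is optimal, and polynomial delay is possible exactly for $d\le3$.

The lower bound does not exclude an additive bound $(N^{\lfloor d/2\rfloor}+K)\operatorname{poly}(L)$ for $d\ge4$. It also remains open whether, for $d\le3$, polynomial delay can be kept when each vector must come with a flow, or when only polynomial space is available.
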